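# A Short Analysis of Adaptive Softmax Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The `AdaptiveSoftmax` algorithm of Baharav et al. finds the largest entry of the softmax of a matrix-vector product and estimates it to multiplicative accuracy by sampling coordinates. The main step in its analysis concerns the partition function, whose error is expanded into first and second order terms that are controlled separately. We give a simpler proof of the algorithm's guarantee, with the same sampling rules and numerical constants. In the analysis, we continue the exponential along a tangent line. A one-variable inequality and a single Chernoff bound then replace the expansion and its three supporting lemmas. The proof is self-contained. It also shows that one logarithmic factor in the sample complexity can be removed.

## 1 Introduction

The softmax function turns a vector of logits $\mu\in\mathbb R^n$ into the probability distribution

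$$p_i=\frac{e^{\beta\mu_i}}{Z},\qquad Z=\sum_j e^{\beta\mu_j}.$$

When $\mu=Ax$ with $A\in\mathbb R^{n\times d}$, evaluating the logits takes $nd$ multiplications. Baharav et al. [1] showed that the largest $p_i$ can be located and approximated from a sample of these products, with probably approximately correct (PAC) guarantees.

The difficult part is estimating $Z$. If $X_i$ is the error in the estimate of $\beta\mu_i$, the plug-in estimator satisfies

$$\hat Z/Z=\sum_i p_ie^{X_i}. \tag{1}$$

The $X_i$ are sub-Gaussian, but exponentiation does not preserve sub-Gaussian bounds. Hoeffding's inequality therefore does not apply directly to (1).

**Key Observations:** The obstruction is the slope of the exponential at large arguments, which the errors rarely reach. We therefore analyze

$$\varphi(u)=\begin{cases}e^u,&u\le\kappa,\\ \sqrt2\,(1+u-\kappa),&u>\kappa,\end{cases}\qquad \kappa=\tfrac12\log 2. \tag{2}$$

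Since $\varphi$ is Lipschitz, $\varphi(X_i)$ concentrates about as well as $X_i$ does. Since $1+u\le\varphi(u)\le e^u$, its mean lies between $1$ and $\mathbb Ee^{X_i}$, and the definition of sub-Gaussianity bounds the latter. The sum can thus be handled in one piece, with no random remainder to estimate.

**Outline:** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the algorithm and its guarantees, and Section 5 discusses what remains open. Appendix A contains the background and Appendix B contains the complete proofs.

## 2 Related Work

The algorithm and the theorem are due to Baharav et al. [1]. They build on the reduction of computational problems to bandit problems [2], and on the Taylor-expansion analysis of smooth function estimation in [3]. We know of no other proof of the theorem. The analysis of $Z$ in [1] uses four lemmas. Lemma 3 there controls a pilot sample. Lemma 4 sets up a confidence interval for each arm and expands the exponential. Lemma 5 bounds the linear term conditionally on those intervals, and Lemma 6 bounds the quadratic term by their widths. We keep the pilot step and replace the other three.

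The tools in the replacement are known in the concentration literature. Bobkov, Nayar and Tetali [4] and Combes [5] pass to a Lipschitz extension from a set of high probability. In particular, (2) is a one-dimensional instance of the tangent construction in [4, Lemma 6.2]. Ge, Lee and Lu [6] truncate an exponential to make it Lipschitz when estimating normalizing constants of log-concave densities. The symmetrization by $\cosh$ that we use appears in Kontorovich [7, proof of Theorem 1]. Our contribution is to apply these ideas to (1), where the tangent extension controls bias and fluctuation together.

Best-arm identification uses standard successive elimination [8, 9]. We include its short proof, so that no result from these papers is assumed.

## 3 Problem Formulation

We are given $A\in\mathbb R^{n\times d}$, $x\in\mathbb R^d$ and $\beta>0$, with $n,d\ge2$. A *pull* of arm $i$ returns $dA_{iJ}x_J$ for an independent uniform $J\in[d]$. It has mean $\mu_i=(Ax)_i$ and costs one sample. Computing $\mu_i$ exactly costs $d$ samples.

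**Notation:** As in [1], label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$. Put $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. With $\alpha_i=e^{\beta\mu_i}$ and $\gamma_i=e^{\beta\mu_i/2}$, define

$$H=\frac{(\sum_j\gamma_j)^2}{\sum_j\alpha_j}=\Big(\sum_j\sqrt{p_j}\Big)^2.$$

For real $m>0$, the routine $\texttt{Mean}(i,m)$ averages $\lceil m\rceil$ fresh pulls of arm $i$ if $\lceil m\rceil<d$, and otherwise computes $\mu_i$ exactly. It costs at most $m+1$ samples. Logarithms are natural unless a base is shown.

The goal is to return, with probability at least $1-\delta$, arm $1$ and a number $\hat p$ with $|\hat p/p_1-1|\le\varepsilon$.

## 4 `AdaptiveSoftmax` Algorithm

The algorithm of [1] estimates the denominator, finds the best arm, and then estimates the numerator. The subroutine `BestArmId` is given in Appendix A.1.

---
**Algorithm 1** `AdaptiveSoftmax`$(\varepsilon,\delta)$

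1. Set $\eta=\varepsilon/4$ and $\rho=\delta/3$.
2. $\hat Z\leftarrow\texttt{NormalizationEstimation}(\eta,\rho)$.
3. $\hat\imath\leftarrow\texttt{BestArmId}(\rho)$.
4. $\hat\mu\leftarrow\texttt{Mean}\big(\hat\imath,\ 32\beta^2\sigma^2\eta^{-2}\log(2/\rho)\big)$.
5. Return $\hat\imath$ and $\hat p=e^{\beta\hat\mu}/\hat Z$.

---
**Algorithm 2** `NormalizationEstimation`$(\eta,\rho)$

1. Set $L=\log(6n/\rho)$ and $\ell=\log(12/\rho)$.
2. *Pilot:* $\tilde\mu_i\leftarrow\texttt{Mean}(i,17\beta^2\sigma^2L)$ for each $i$.
3. Set $q_i=e^{\beta\tilde\mu_i}/\sum_je^{\beta\tilde\mu_j}$ and $Q=\sum_j\sqrt{q_j}$, and define $v_i$ by
$$\frac1{v_i}=\max\left(17L,\ \frac{16\sqrt2\,LQ\sqrt{q_i}}{\eta},\ \frac{16\ell q_i}{\eta^2}\right). \tag{3}$$
4. $\hat\mu_i\leftarrow\texttt{Mean}(i,\beta^2\sigma^2/v_i)$ for each $i$.
5. Return $\hat Z=\sum_ie^{\beta\hat\mu_i}$.

---

Equation (3) is the allocation of [1] in normalized notation. The common confidence width subtracted there from each pilot estimate cancels in both ratios. The input $\sigma^2>0$ is a variance proxy, and we state the assumption in the form in which [1] uses it.

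**Assumption 1.** *A pull $Y$ of any arm $i$ satisfies $\mathbb Ee^{\lambda(Y-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.*

We first state the guarantee for the partition function.

**Proposition 1.** *Let $\eta,\rho\in(0,1)$. Under Assumption 1, with probability at least $1-\rho$, Algorithm 2 returns $\hat Z$ with $|\hat Z/Z-1|\le\eta$ and uses at most*

$$2n+\beta^2\sigma^2\left(34nL+\frac{46LH}{\eta}+\frac{16\ell}{\eta^2}\right)$$

*samples.*

Adding the costs of the other two steps gives the main theorem of [1].

**Theorem 1.** *Let $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns $\hat\imath=1$ and $\hat p$ with $|\hat p/p_1-1|\le\varepsilon$, and uses*

$$T\le Cn+C\sigma^2\left(\beta^2n\log\frac n\delta+\sum_{i=1}^n\frac{\log\frac{n\log d}{\delta}}{\Delta_i^2}+\frac{\beta^2H\log\frac n\delta}{\varepsilon}+\frac{\beta^2\log\frac2\delta}{\varepsilon^2}\right) \tag{4}$$

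*samples, where $C$ is an absolute constant.*

The proof of Proposition 1 rests on one inequality. If $X$ is $v$-sub-Gaussian with $v\le1$, then

$$\log\mathbb Ee^{\lambda(\varphi(X)-1)}\le v\,(|\lambda|+2\lambda^2).$$

A Chernoff bound for $\sum_ip_i\varphi(X_i)$ therefore depends only on $\sum_ip_iv_i$ and $\sum_ip_i^2v_i$. The second and third entries of (3) bound these two numbers. The first entry ensures that $\varphi(X_i)=e^{X_i}$ for all $i$ with high probability.

### 4.1 Interpreting Theoretical Results

Theorem 1 makes three conventions explicit. Each is needed for the bound printed in [1] to hold over the entire parameter range.

- **Rounding.** The term $Cn$ accounts for integer sample sizes. Every arm is sampled at least once, however small $\sigma$ is. The term is absorbed whenever the pilot size $17\beta^2\sigma^2L$ is at least $1$.
- **Confidence near zero.** The last term has $\log(2/\delta)$ where [1] has $\log(1/\delta)$. These agree within a factor of two for $\delta\le1/2$. As $\delta\to1$, the latter vanishes while the algorithm's $\varepsilon^{-2}$ cost does not.
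- **Units.** Replacing $(A,\sigma,\beta)$ by $(cA,c\sigma,\beta/c)$ with $c>0$ preserves $p$, the bound (4), and both estimation steps. However, it multiplies the first-round budget $\tau_1=32\sigma^2\log(12n/\delta)$ of `BestArmId` by $c^2$, so for large $c$ that round would read all of $A$. Throughout, Algorithm 1 is run in the units where $\tau_1=1$.

If $\delta\le1/2$, and $\beta\ge1$ and $\tau_1\ge1$ in the given units, none of these conventions is needed. Our proof then gives the bound exactly as printed in [1].

### 4.2 Extensions

The quadratic term in [1] is bounded through simultaneous confidence intervals, which costs a factor of $\log(n/\delta)$. Its counterpart in our proof is an expectation, so this factor can be dropped.

**Corollary 1.** *If (3) is replaced by*

$$1/v_i=\max\big(17L,\ 4Q\sqrt{q_i}/\eta,\ 64\ell q_i/\eta^2\big),$$

*then Theorem 1 holds with $\beta^2H/\varepsilon$ in place of $\beta^2H\log(n/\delta)/\varepsilon$.*

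For example, take nearly uniform $p$, $\varepsilon=n^{-1/2}$, and constant $\delta$ and $\beta\sigma$. The bound on the cost of estimating $Z$ falls from $O(n^{3/2}\log n)$ to $O(n^{3/2})$.

## 5 Discussion, Limitations, and Future Work

The proof gives each entry of the allocation (3) a separate role. Uniform sampling keeps the errors where the exponential has bounded slope. Sampling in proportion to $\sqrt{p_i}$ controls the bias, and sampling in proportion to $p_i$ controls the fluctuations.

**Limitations:** Like the theorem in [1], our analysis assumes a known variance proxy and fresh samples in each stage. It does not cover the sample reuse or empirical variances in that paper's implementation. The simplification concerns the partition function, and the remaining steps follow the standard arguments.

Since the term $H/\varepsilon$ pays only for bias, a natural next step is to remove it with a bias-corrected estimator.

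## A Bandit preliminaries

### A.1 Best arm identification

The elimination routine of [1] is as follows.

---
**Algorithm 3** `BestArmId`$(\rho)$

Start with $S=[n]$. For $r=1,2,\dots$, while $|S|>1$:

1. Set $\Lambda_r=\log(4nr^2/\rho)$, $\tau_r=8\sigma^24^r\Lambda_r$, and $t_r=\lceil\tau_r\rceil$.
2. If $t_r<d$, bring each $i\in S$ up to $t_r$ pulls, let $\hat\mu_{i,r}$ be their average, and set $w_r=\sqrt{2\sigma^2\Lambda_r/t_r}$. Otherwise compute $\hat\mu_{i,r}=\mu_i$ exactly and set $w_r=0$.
3. Keep in $S$ the arms with $\hat\mu_{i,r}+w_r\ge\max_{j\in S}\hat\mu_{j,r}-w_r$.

Return the remaining arm.

---

### A.2 Sub-Gaussian random variables

Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$. Letting $\lambda\to0$ from both sides shows that $\mathbb EX=0$. Markov's inequality with $\lambda=\pm t/v$ gives

$$\mathbb P(|X|>t)\le2e^{-t^2/(2v)}. \tag{5}$$

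By independence and Assumption 1, the error of $\texttt{Mean}(i,m)$ is $(\sigma^2/m)$-sub-Gaussian. This includes exact computation, where the error is zero.

## B Proofs

We begin with the two standard steps.

**Lemma 1** (Best-arm identification). *Suppose $\tau_1\ge1$, and let $R=2+\log_4d$. With probability at least $1-\rho$, Algorithm 3 returns arm $1$ using at most*

$$4n\tau_1+512\,\sigma^2\log(4nR^2/\rho)\sum_i\Delta_i^{-2}$$

*samples.*

*Proof.* Draw all pulls in advance, so that $\hat\mu_{i,r}$ is defined for every $i$ and $r$. By (5), all the inequalities $|\hat\mu_{i,r}-\mu_i|\le w_r$ hold except with probability $\sum_r\rho/(2r^2)<\rho$. Assume they hold.

Arm $1$ is then never removed, and an arm $i\ne1$ survives round $r$ only if $\Delta_i\le4w_r\le2^{1-r}$. Hence arm $1$ is returned, at the latest in the first round with $t_r\ge d$.

An arm $i$ whose last round is $r$ costs at most $2t_r\le4\tau_r$, including any exact computation. If $r\ge2$, then $i$ and some other arm survived round $r-1$. This gives $\Delta_i\le2^{2-r}$, also for $i=1$ because $\Delta_1$ is the smallest gap. It also gives $4^{r-2}\le\tau_{r-1}<d$, so $r\le R$. Thus either $r=1$ or $\tau_r\le128\sigma^2\log(4nR^2/\rho)/\Delta_i^2$. Sum over $i$. $\square$

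**Lemma 2** (Numerator estimation). *With probability at least $1-\rho$, line 4 of Algorithm 1 gives $|e^{\beta(\hat\mu-\mu_{\hat\imath})}-1|\le\eta$.*

*Proof.* Given $\hat\imath$, (5) shows that $\beta|\hat\mu-\mu_{\hat\imath}|\le\eta/4$ except with probability $\rho$. Both $e^{\eta/4}$ and $e^{-\eta/4}$ lie in $[1-\eta,1+\eta]$. $\square$

We now turn to the partition function.

**Lemma 3** (Tangent extension). *Let $X$ be $v$-sub-Gaussian with $v\le1$, and let $\varphi$ be as in (2). For all $\lambda\in\mathbb R$,*

$$\mathbb Ee^{\lambda(\varphi(X)-1)}\le e^{v(|\lambda|+2\lambda^2)}.$$

*Proof.* We have $\varphi(0)=1$ and $\varphi'(u)=\min(e^u,\sqrt2)$. So $\varphi$ is $\sqrt2$-Lipschitz and $1+u\le\varphi(u)\le e^u$. Taking expectations, $m=\mathbb E\varphi(X)$ satisfies $1\le m\le e^{v/2}\le1+v$.

Let $X'$ be an independent copy of $X$. By Jensen's inequality, symmetry, and the Lipschitz bound,

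$$\begin{aligned}\mathbb Ee^{\lambda(\varphi(X)-m)}&\le\mathbb Ee^{\lambda(\varphi(X)-\varphi(X'))}=\mathbb E\cosh\big(\lambda(\varphi(X)-\varphi(X'))\big)\\&\le\mathbb E\cosh\big(\sqrt2\lambda(X-X')\big)=\mathbb Ee^{\sqrt2\lambda X}\,\mathbb Ee^{-\sqrt2\lambda X'}\le e^{2\lambda^2v}.\end{aligned}$$

Multiply by $e^{\lambda(m-1)}\le e^{|\lambda|v}$. $\square$

*Proof of Proposition 1.* Call a vector in $\mathbb R^n$ *small* if all its coordinates lie in $[-\kappa,\kappa]$. Since $17\kappa^2/2>1$, (5) shows that a vector with $\frac1{17L}$-sub-Gaussian coordinates is small except with probability $2ne^{-L}=\rho/3$.

This applies to the pilot errors $\beta(\tilde\mu-\mu)$. Fix any pilot outcome for which they are small. Each $e^{\beta\tilde\mu_i}$, and hence their sum, is within a factor $\sqrt2$ of its true value. Therefore

$$p_i/2\le q_i\le2p_i.$$

In particular $Q^2\le2H$. Bounding the maximum in (3) by the sum, and adding the pilot cost, gives the stated sample count.

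The errors $X_i=\beta(\hat\mu_i-\mu_i)$ come from fresh samples, so they are independent and $v_i$-sub-Gaussian, with $v_i\le\frac1{17L}\le1$. The last two entries of (3), together with $L\ge\ell$, give

$$\sum_ip_iv_i\le2\sum_iq_iv_i\le\frac{\eta}{8\ell},\qquad\sum_ip_i^2v_i\le2\sum_ip_iq_iv_i\le\frac{\eta^2}{8\ell}. \tag{6}$$

Put $W=\sum_ip_i(\varphi(X_i)-1)$. For $\lambda>0$, apply Markov's inequality to $e^{\pm\lambda W}$ and Lemma 3 to each factor:

$$\mathbb P(|W|>\eta)\le2\exp\Big(-\lambda\eta+\lambda\sum_ip_iv_i+2\lambda^2\sum_ip_i^2v_i\Big). \tag{7}$$

With $\lambda=2\ell/\eta$, the right side is at most $2e^{-\ell+1/4}<\rho/3$.

Finally, $X$ is also small except with probability $\rho/3$. When it is, $\varphi(X_i)=e^{X_i}$ for every $i$, so $W=\hat Z/Z-1$ by (1). The three failure probabilities sum to at most $\rho$. $\square$

*Proof of Theorem 1.* With probability at least $1-3\rho=1-\delta$, the conclusions of Proposition 1 and Lemmas 1 and 2 all hold. Then $\hat\imath=1$ and, since $\eta=\varepsilon/4<1/8$,

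$$1-\varepsilon\le\frac{1-\eta}{1+\eta}\le\frac{\hat p}{p_1}\le\frac{1+\eta}{1-\eta}\le1+\varepsilon.$$

Line 4 costs at most $1+512\beta^2\sigma^2\varepsilon^{-2}\log(6/\delta)$ samples. Add the counts from Proposition 1 and Lemma 1. For $n,d\ge2$ we have

$$L=O\Big(\log\frac n\delta\Big),\qquad\ell=O\Big(\log\frac2\delta\Big),\qquad\log\frac{4nR^2}{\rho}=O\Big(\log\frac{n\log d}{\delta}\Big).$$

In any units with $\tau_1\ge1$, this gives (4) with $Cn\tau_1$ in place of $Cn$. Taking $\tau_1=1$ proves the theorem. If $\beta\ge1$ and $\tau_1\ge1$ in the given units, then $n\tau_1=O(\beta^2\sigma^2n\log(n/\delta))$ is absorbed without rescaling, as claimed in Section 4.1. $\square$

*Proof of Corollary 1.* With the new allocation, the bounds in (6) become $\eta/2$ and $\eta^2/(32\ell)$. Taking $\lambda=4\ell/\eta$ in (7) gives failure probability at most $2e^{-\ell}<\rho/3$. The middle entries of the allocation sum to $4Q^2/\eta\le8H/\eta$. The rest of the argument is unchanged. $\square$
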